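# Multidisciplinary Free Material Optimization Without a Lower Stiffness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence theory for free material optimization with state constraints requires a lower bound $\varepsilon I$, $\varepsilon>0$, on the material. We treat $\varepsilon=0$, in two and three dimensions and for finitely many independent loads. We show that the attainable triples of material, displacement and stress are dense in an explicit convex set. Here stresses are compared in $L^2$, and displacements in $L^p$, $p<2$, and in $L^2$ on the boundary. The statement is false for $p=2$. For functionals continuous in these norms and convex, strictly feasible constraints, we obtain an exact relaxation. Under semicontinuity and boundedness assumptions the relaxed problem has a solution, and the finite element optimal values converge to its value however $\varepsilon$ and the mesh sizes tend to zero. Unrelaxed solutions need not exist. They do exist if the functionals are weakly lower semicontinuous and nondecreasing in the material, and a minimizing sequence has bounded strains.

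**Key words.** free material optimization, state constraints, degenerate elasticity, relaxation, finite elements

**AMS subject classifications.** 74P05, 74B05, 49J45, 74Q05, 65N30

## 1. Introduction

In free material optimization (FMO) one chooses the entire elasticity tensor $E$ at each point of a body, subject to positive semidefiniteness and bounds on its trace [2]. The material may be singular or absent. When the compliance is minimized, the problem is convex, has a solution [1], and can be written in terms of stresses [9].

Constraints on stresses or displacements make the problem nonconvex. Haslinger, Kočvara, Leugering and Stingl [8] proved existence for such multidisciplinary (MDFMO) problems by H-convergence, after adding the requirement $E\succeq\varepsilon I$ with fixed $\varepsilon>0$. They also proved convergence of a finite element scheme in which the limits are taken one after another. Related later work based on H-convergence also assumes uniform ellipticity [4, 13]. These results do not cover the original model $\varepsilon=0$, and they do not say what the regularized problems approximate as $\varepsilon\to0$.

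We address both questions. In Section 2 we show that, as $\varepsilon\to0$, all that remains of Hooke's law is reciprocity and one energy inequality. This gives an exact relaxation with a convex feasible set, and existence under semicontinuity and boundedness assumptions. The constraints must be convex and strictly feasible. All functionals must be continuous with respect to the material in $L^1$ and the stress in $L^2$. The displacement may enter through $L^p(\Omega)$ with $p<2$, through its boundary values, or through finitely many linear functionals. Both types of constraint used in the computations of [8] are of this kind.

Tracking in $L^2(\Omega)$ is excluded, and we show that the relaxation can then be inexact. Pointwise stress bounds are also excluded. Both are covered by a second, more elementary existence theorem for $\varepsilon=0$, which assumes a bound on the strains. Section 3 contains the main construction. Section 4 proves convergence of finite element approximations with no relation between $\varepsilon$ and the mesh sizes. Section 5 gives examples, including one without an unrelaxed solution.

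The closest earlier work on the construction is that of Camar-Eddine and Seppecher [3]. They proved that in three dimensions every nonnegative lower semicontinuous quadratic functional vanishing on rigid motions is a Mosco limit of elastic energies; see [7] for a related result on networks, including planar ones. We borrow their strategy of adding nonlocal interactions one at a time. Their moduli are unbounded, however, so their designs are not admissible in FMO. Our construction only softens a given material, on a set of small measure, and also works in the plane. Materials with one soft mode go back to [10], and thin walls of extremal materials are used in [11]. Dropping compatibility is classical for trusses under a single load [5].

We write $\mathbb S^N$ for the symmetric $N\times N$ matrices, with Frobenius product $\langle\cdot,\cdot\rangle$ and semidefinite order $\succeq$. Materials are symmetric linear maps of $\mathbb S^N$, identified with elements of $\mathbb S^{\bar N}$, $\bar N=N(N+1)/2$. The coordinate vectors are $\mathbf e_j$, the symmetrized tensor product is $\odot$, and $\operatorname{dev}\tau$ is the trace-free part of $\tau$. We set $H=L^2(\Omega;\mathbb S^N)$, with norm $\|\cdot\|$. Constants $C$ may change from line to line.

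## 2. The model and existence of optimal solutions

### 2.1. The FMO model

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded connected Lipschitz domain, clamped on a nonempty relatively open set $\Gamma_0\subset\partial\Omega$. Put $\mathcal V=\{v\in H^1(\Omega;\mathbb R^N): v=0\text{ on }\Gamma_0\}$ and let $e(v)$ be the linearized strain. By Korn's inequality, $\|e(v)\|$ is an equivalent norm on $\mathcal V$.

A *load* is a functional on $\mathcal V$ of the form
$$f(v)=\int_\Omega b\cdot v+\int_{\partial\Omega}t\cdot v,\qquad b\in L^2(\Omega;\mathbb R^N),\quad t\in L^2(\partial\Omega;\mathbb R^N).\tag{2.1}$$
The stresses in equilibrium with $f$ form the set
$$\Sigma(f)=\Big\{\tau\in H:\int_\Omega\langle\tau,e(v)\rangle=f(v)\ \ \forall v\in\mathcal V\Big\}.$$
Elements of $\Sigma_0=\Sigma(0)$ are called *self-stresses*. They include all divergence-free fields in $H$ with compact support in $\Omega$.

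Fix linearly independent loads $f_1,\dots,f_L$ and numbers $\bar\rho,\bar v>0$. For $\varepsilon\ge0$ the admissible materials and the attainable triples are
$$\mathcal E^\varepsilon=\Big\{E\in L^\infty(\Omega;\mathbb S^{\bar N}):E\succeq\varepsilon I,\ \operatorname{Tr}E\le\bar\rho\text{ a.e.},\ \int_\Omega\operatorname{Tr}E\le\bar v\Big\},$$
$$\mathcal A^\varepsilon=\big\{(E,u,\sigma)\in\mathcal E^\varepsilon\times\mathcal V^L\times H^L:\ \sigma_i=Ee(u_i)\in\Sigma(f_i),\ i=1,\dots,L\big\}.$$
The existence results of [8, Theorems 2.6 and 2.8] concern $L=1$ and $\varepsilon>0$.

### 2.2. A convex set of designs and states

For $\xi\in\mathbb R^L$ write $\sigma_\xi=\sum\xi_i\sigma_i$, and similarly $u_\xi$. Consider the following conditions on $E\in\mathcal E^0$, $\sigma\in H^L$ and an $L\times L$ matrix $G$:
$$\sigma_i\in\Sigma(f_i),\qquad i=1,\dots,L,\tag{2.2}$$
$$G=G^\top,\qquad\int_\Omega\big(2\langle\sigma_\xi,A\rangle-\langle EA,A\rangle\big)\le\xi^\top G\xi\quad\forall\xi\in\mathbb R^L,\ A\in H.\tag{2.3}$$
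If $E$ is uniformly positive definite, the inequality says that $G\succeq\big(\int_\Omega\langle E^{-1}\sigma_i,\sigma_j\rangle\big)_{ij}$.

Let $G(u)=(f_i(u_j))_{ij}$ be the compliance matrix. Define $\mathcal A^*$ as the set of $(E,u,\sigma)\in\mathcal E^0\times\mathcal V^L\times H^L$ satisfying (2.2) and (2.3) with $G=G(u)$.

**Lemma 2.1.** *The set of $(E,G,\sigma)$ satisfying (2.3) is convex, and closed under weak-$*$ convergence of $E$, convergence of $G$ and weak convergence of $\sigma$. On this set $G\succeq0$ and $\|\sigma_i\|^2\le\bar\rho\,G_{ii}$. Moreover, $\mathcal A^0\subset\mathcal A^*$.*

*Proof.* For fixed $\xi$ and $A$, the inequality is linear and weakly continuous in $(E,G,\sigma)$. The bounds follow by taking $A=0$ and $A=\sigma_i/\bar\rho$. On $\mathcal A^0$ we have $G_{ij}=\int\langle Ee(u_i),e(u_j)\rangle$, and (2.3) follows by expanding $\int\langle E(e(u_\xi)-A),e(u_\xi)-A\rangle\ge0$. ∎

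Fix $1\le p<2$ and finitely many loads $d_1,\dots,d_m$, and put
$$|||v|||=\|v\|_{L^p(\Omega)}+\|v\|_{L^2(\partial\Omega)}+\sum_k|d_k(v)|.$$
The following converse to Lemma 2.1 is proved in Section 3.

**Theorem 2.2.** *For every $(E,u,\sigma)\in\mathcal A^*$ there are $\varepsilon_n>0$ and $(E_n,u^n,\sigma^n)\in\mathcal A^{\varepsilon_n}$ such that, for $i=1,\dots,L$,*
$$\|E_n-E\|_{L^1}\to0,\qquad\|\sigma_i^n-\sigma_i\|\to0,\qquad|||u_i^n-u_i|||\to0.$$

### 2.3. The existence theorem

Let $Y$ be a reflexive Banach space and $\Lambda:\mathcal V\to Y$ a linear map with dense range such that
$$|f_i(v)|\le C\|\Lambda v\|_Y,\qquad\|\Lambda v\|_Y\le C|||v|||.$$
The map $\Lambda$ collects the displacement data used by the cost and the constraints. The first bound can be arranged by including the $f_i$ among its components. It allows us to extend $G$ continuously to $Y^L$, with $G(\Lambda u)=G(u)$.

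Let $J$ and finitely many $g_k$ be real functionals on $\mathcal Z=\mathcal E^0\times Y^L\times H^L$. For $\varepsilon\ge0$, the MDFMO problem is
$$\inf\big\{J(E,\Lambda u,\sigma):\ (E,u,\sigma)\in\mathcal A^\varepsilon,\ g_k(E,\Lambda u,\sigma)\le0\ \forall k\big\}.\tag{$\mathcal P^\varepsilon$}$$
Let $\mathcal Z^*$ be the convex set of $(E,y,\sigma)\in\mathcal Z$ satisfying (2.2) and (2.3) with $G=G(y)$. The relaxed problem is
$$\inf\big\{J(z):\ z\in\mathcal Z^*,\ g_k(z)\le0\ \forall k\big\}.\tag{$\mathcal P^*$}$$
We regard a triple $(E,u,\sigma)$ as the point $(E,\Lambda u,\sigma)$ of $\mathcal Z$. Strong convergence in $\mathcal Z$ refers to the norm of $L^1\times Y^L\times H^L$. Weak convergence means weak-$*$ convergence of $E$ and weak convergence of the other components. We use three assumptions.

- **(A1)** $J$ and the $g_k$ are strongly continuous, and the $g_k$ are convex.
- **(A2)** Some $z^0\in\mathcal Z^*$ satisfies $g_k(z^0)<0$ for all $k$.
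- **(A3)** $J$ is sequentially weakly lower semicontinuous. For each $c$, the component $y$ is bounded on $\{(E,y,\sigma)\in\mathcal Z: G(y)=G(y)^\top\succeq0,\ J\le c,\ g_k\le0\ \forall k\}$.

**Theorem 2.3.** *Assume* (A1) *and* (A2). *Then $(\mathcal P^\varepsilon)$ is feasible for all small $\varepsilon$, and*
$$\lim_{\varepsilon\to0+}\inf(\mathcal P^\varepsilon)=\inf(\mathcal P^0)=\inf(\mathcal P^*).\tag{2.4}$$
*If* (A3) *also holds, then $(\mathcal P^*)$ has a solution. Its solutions are exactly the weak subsequential limits of minimizing sequences of $(\mathcal P^0)$, and each is the strong limit of such a sequence.*

*Proof.* First, $\mathcal A^*$ is strongly dense in $\mathcal Z^*$. Indeed, given $(E,y,\sigma)\in\mathcal Z^*$, choose $u^n$ with $\Lambda u^n\to y$, and choose $v_j\in\mathcal V$ with $f_i(v_j)=\delta_{ij}$. Adding $\sum_i(G(y)-G(u^n))_{ij}v_i$ to $u^n_j$ gives $G(u^n)=G(y)$ and preserves the convergence.

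If $z$ is feasible for $(\mathcal P^*)$, then $(1-t)z+tz^0$ is strictly feasible for $0<t\le1$. Theorem 2.2 and (A1) therefore give:
$$z\text{ is a strong limit of strictly feasible triples from }\textstyle\bigcup_{\varepsilon>0}\mathcal A^\varepsilon.\tag{2.5}$$
The sets $\mathcal A^\varepsilon$ increase as $\varepsilon$ decreases and lie in $\mathcal A^0\subset\mathcal A^*$. This proves feasibility and (2.4).

Under (A3), a minimizing sequence of $(\mathcal P^*)$ has bounded $y$, hence bounded $\sigma$ by Lemma 2.1. It thus has a weakly convergent subsequence, and any such limit lies in $\mathcal Z^*$. The $g_k$ are convex and continuous, hence weakly lower semicontinuous, so the limit is a solution. By (2.4) this applies to minimizing sequences of $(\mathcal P^0)$. The remaining assertion follows from (2.5). ∎

If $J$ is convex, then $(\mathcal P^*)$ is a convex problem. With a suitable $\Lambda$, the following functionals are convex and strongly continuous:

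- the compliances $G_{ii}$, their maximum, and the volume $\int_\Omega\operatorname{Tr}E$;
- the stress functionals $\int_\omega\langle M\sigma_i,\sigma_i\rangle$, where $\omega\subset\Omega$ and $M\succeq0$ is, for instance, the von Mises matrix;
- the linear displacement functionals $d_k(u_i)$;
- tracking functionals in $L^2(\partial\Omega)$ or in $L^p(\Omega)$, $1<p<2$.

For example, (A3) holds when the sum or the maximum of the compliances is minimized under stress constraints and two-sided linear displacement constraints.

### 2.4. Extensions: bounded strains

If the strains stay bounded, no relaxation is needed. In this subsection the functionals are defined directly on $\mathcal E^0\times\mathcal V^L\times H^L$ and may take the value $+\infty$. Thus tracking in $L^2(\Omega)$ and convex pointwise stress bounds are allowed.

**Theorem 2.4.** *Let $J$ and the $g_k$ be sequentially weakly lower semicontinuous and nondecreasing in $E$ with respect to $\preceq$. Suppose that the minimization of $J$ over $\mathcal A^0$ subject to $g_k\le0$ has a minimizing sequence whose displacements are bounded in $\mathcal V^L$. Then it has a solution.*

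*Proof.* Let $(E_n,u^n,\sigma^n)$ converge weakly to $(\bar E,u,\sigma)$ along a subsequence. Then $\sigma_i\in\Sigma(f_i)$. We use the div–curl argument of Murat and Tartar [12]. For $\phi\in C_c^\infty(\Omega)$, Rellich's theorem gives
$$\int\phi\langle\sigma_i^n,e(u_j^n)\rangle=f_i(\phi u_j^n)-\int\sigma_i^nu_j^n\cdot\nabla\phi\ \longrightarrow\ \int\phi\langle\sigma_i,e(u_j)\rangle.\tag{2.6}$$
Hence $M=(\langle\sigma_i,e(u_j)\rangle)_{ij}$ is symmetric. Passing to the limit in $\langle E_n(e(u^n_\xi)-A),e(u^n_\xi)-A\rangle\ge0$, we obtain almost everywhere
$$2\langle\sigma_\xi,A\rangle-\langle\bar EA,A\rangle\le\xi^\top M\xi\qquad\forall\xi\in\mathbb R^L,\ A\in\mathbb S^N.\tag{2.7}$$
In particular $M\succeq0$, and $M\xi=0$ implies $\sigma_\xi=0$.

View $\sigma(x)$ as a linear map $\mathbb R^L\to\mathbb S^N$ and put $E=\sigma M^+\sigma^\top\succeq0$, where $M^+$ is the pseudoinverse. Then $Ee(u_\xi)=\sigma M^+M\xi=\sigma_\xi$. Taking $\xi=M^+\sigma^\top A$ in (2.7) gives $E\preceq\bar E$. Thus $(E,u,\sigma)\in\mathcal A^0$. It is feasible and optimal by monotonicity and semicontinuity. ∎

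## 3. Proof of the density theorem

After a small perturbation, a triple in $\mathcal A^*$ is the exact state of a nonlocal material. The complementary energy of that material is $\int\langle E^{-1}\tau,\tau\rangle$ plus finitely many squares of linear functionals of $\tau$. We show that each square can be imitated by softening $E$ on a small set.

### 3.1. Realizable forms

Let $X=\{\tau\in H:\operatorname{div}\tau\in L^2\}$ with the graph norm, which equals $\|\cdot\|$ on $\Sigma_0$. A *form* is a continuous nonnegative quadratic form on $X$. For $B\in L^\infty(\Omega;\mathbb S^{\bar N})$ with $B\succeq0$, put $q_B(\tau)=\int_\Omega\langle B\tau,\tau\rangle$.

A family of functions is *square equi-integrable* if their squares are equi-integrable. Equivalently, for every $\delta>0$ the family lies within $L^2$-distance $\delta$ of a bounded subset of $L^4$. Relatively compact subsets of $L^2$ have this property, and it is preserved by linear operators bounded on both $L^2$ and $L^4$.

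We call $\mathcal K\subset X$ *tame* if it is relatively compact in $H$ and $\operatorname{div}\mathcal K$ is square equi-integrable. Then
$$\|\tau\|_X^2\le C+\|\tau\|^2\qquad\text{on }\mathcal K+\Sigma_0.\tag{3.1}$$

**Definition 3.1.** Let $\mathcal K$ be tame and $\delta>0$. A form $\tilde q$ is a *$(\mathcal K,\delta)$-substitute* for a form $q$ if:

(a) $q(\tau)\le\tilde q(\tau)+\delta(1+\|\tau\|^2)$ for all $\tau\in\mathcal K+\Sigma_0$;

(b) to each $\tau\in\mathcal K$ one can assign $\tau'\in\tau+\Sigma_0$ so that $\|\tau'-\tau\|\le\delta$, $\tilde q(\tau')\le q(\tau)+\delta$, and the set $\mathcal K'$ of all $\tau'$ is tame.

The form $q$ is *realizable* if for all $\mathcal K$ and $\delta$ it has a substitute $q_B$ with $|\{B\ne0\}|\le\delta$.

Since $\mathcal K'+\Sigma_0=\mathcal K+\Sigma_0$, substitution is transitive: a $(\mathcal K',\delta)$-substitute for $\tilde q$ is a $(\mathcal K,2\delta)$-substitute for $q$.

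For $q=\ell^2$ with $\ell\in X'$, condition (a) follows from
$$|\ell|\le(1+\gamma)\tilde q^{1/2}+\gamma\qquad\text{on }\mathcal K+\Sigma_0,\tag{3.2}$$
provided that $\gamma$ is small in terms of $\ell$, $\mathcal K$ and $\delta$. Indeed, (3.2) gives $\ell^2-\tilde q\le2\gamma|\ell|(1+|\ell|)$, and (3.1) applies.

**Lemma 3.2.**

(i) *Suppose that for all $\mathcal K,\delta$ the form $q$ has a substitute $q_1+q_B$, with $q_1$ realizable and $|\{B\neq0\}|\le\delta$. Then $q$ is realizable.*

(ii) *Finite sums of realizable forms are realizable.*

(iii) *If $\ell_n\to\ell$ in $X'$ and every $\ell_n^2$ is realizable, then so is $\ell^2$.*

*Proof.* A fixed form $q_0$ is Lipschitz on bounded subsets of $X$. Hence, if $\tilde q$ is a $(\mathcal K,\delta')$-substitute for $q$, then $\tilde q+q_0$ is a $(\mathcal K,\delta)$-substitute for $q+q_0$, provided that $\delta'$ is small in terms of $q_0,\mathcal K,\delta$.

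In (i), this gives a $(\mathcal K',\delta)$-substitute $q_{B_1}+q_B=q_{B_1+B}$ for $q_1+q_B$, with $|\{B_1\ne0\}|\le\delta$. Transitivity finishes the proof. In (ii), it gives substitutes $q_1+q_B$ for $q_1+q_2$, and (i) applies. In (iii), $\ell_n^2$ is a substitute for $\ell^2$ for large $n$ by (3.1), and (i) applies with $B=0$. ∎

### 3.2. Preparing stresses near a plane

A vector field is *balanced* if it is $L^2$-orthogonal to the infinitesimal rigid motions. We use Bogovskii's operator [6, Section III.3]. On a box or a ball, it is a linear right inverse of the divergence on functions of mean zero, bounded from $W_0^{j,s}$ to $W_0^{j+1,s}$ for all integers $j\ge0$ and $1<s<\infty$. Its symmetric version is also known; we recall the Belinfante–Rosenfeld argument.

**Lemma 3.3.** *Let $U$ be a connected union of finitely many open boxes. There is a linear operator $R$, bounded from $L^s(U;\mathbb R^N)$ to $W_0^{1,s}(U;\mathbb S^N)$ for $s=2,4$, with $\operatorname{div}Rb=b$ for all balanced $b$.*

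*Proof.* By projection it suffices to define $R$ on balanced fields. Let $U$ be a box, and sum over repeated indices. Solve $\partial_jT_{ij}=b_i$ with $T\in W_0^{1,s}$. Since $b$ is balanced, $T_{ij}-T_{ji}$ has mean zero. Solve $\partial_kF_{ijk}=T_{ij}-T_{ji}$ with $F_{ijk}=-F_{jik}\in W^{2,s}_0$. The field
$$(Rb)_{ij}=T_{ij}-\tfrac12\partial_k(F_{ijk}-F_{ikj}-F_{jki})$$
is symmetric. Its divergence is $b$, because the bracket is antisymmetric in $j,k$.

For overlapping sets $U_1,U_2$, choose the rigid motion $\varrho$ for which $b_1=b\,1_{U_1}-\varrho\,1_{U_1\cap U_2}$ is balanced. Then $b-b_1$ is balanced and vanishes outside $U_2$. Induction on the number of boxes completes the proof. ∎

By a *rectangle* we mean an open $(N-1)$-dimensional rectangle $S$, of any orientation, with $\bar S\subset\Omega$. When working with one rectangle, we use coordinates $x=(x',x_N)$ in which $S$ is centered at the origin, parallel to the axes, and contained in $\{x_N=0\}$.

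**Lemma 3.4.** *Let $S$ be a rectangle, $\mathcal K$ a tame set and $\delta>0$. There are a box $Q=S\times(0,s)$ compactly contained in $\Omega$, a number $\lambda>0$ and, for each $\tau\in\mathcal K$, a field $\hat\tau\in\tau+\Sigma_0$ with $\|\hat\tau-\tau\|\le\delta$, such that:*

(i) *the $\hat\tau$ form a tame set, belong to $H^1(Q)$, and have square equi-integrable gradients on $Q$;*

(ii) *$\nu\cdot\hat\tau\mathbf e_N=0$ on $S$, where $\nu=\mathbf e_1+\cos(\lambda x_1)\mathbf e_N$.*

*Proof.* Choose a rectangle $S_1\supset\bar S$ and $s>0$ with $Q_1=S_1\times(-2s,2s)$ compactly contained in $\Omega$. Take $\chi\in C_c^\infty(Q_1)$ equal to one near $\bar Q$. Let $R$ be the operator of Lemma 3.3 for the slit box $U=Q_1\setminus\bar S$, with values extended by zero. Denote by $\tau_r$ the mollification of $\tau$ at scale $r$, and set
$$b=\operatorname{div}\big(\chi(\tau_r-\tau)\big),\qquad\tilde\tau=\tau+\chi(\tau_r-\tau)-Rb.$$
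The field $b$ is balanced, so $\tilde\tau-\tau\in\Sigma_0$.

As $r\to0$, we have $\chi(\tau_r-\tau)\to0$ in $H$ uniformly on $\mathcal K$. The fields $b$ remain bounded in $L^2$ and tend uniformly to zero in $H^{-1}$. Since $R$ is compact as a map into $L^2$, also $\|Rb\|\to0$ uniformly. Fix $r$ so that $\|\tilde\tau-\tau\|\le\delta/2$.

The fields $\tilde\tau-(1-\chi)\tau$ are bounded in $H^1$, so the $\tilde\tau$ form a tame set. On $Q$ we have $\tilde\tau=\tau_r-Rb$. Each derivative of $\tau_r$ is bounded uniformly on $\mathcal K$. The fields $b$, and hence $\nabla Rb$, are square equi-integrable. Thus the $\tilde\tau$ satisfy (i). Since $Rb$ has zero trace on $S$, the traction of $\tilde\tau$ on $S$ is $t=\tau_r(\cdot,0)\mathbf e_N$.

To obtain (ii) we add an Airy stress. Define on $S_1$
$$\phi_0=2\lambda^{-2}t_1\cos\lambda x_1,\qquad\partial_1\phi_1=t_1+(t_N+\partial_1^2\phi_0)\cos\lambda x_1,\qquad\phi_1|_{x_1=0}=0.$$
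Then $\partial_1\phi_1=t_N\cos\lambda x_1-t_1\cos2\lambda x_1+O(\lambda^{-1})$, and integration by parts gives $\phi_1=O(\lambda^{-1})$. Consequently $\partial_1^j\phi_0=O(\lambda^{j-2})$ and $\partial_1^j\phi_1=O(\lambda^{j-1})$ for $j=0,1,2$, uniformly on $\mathcal K$.

Take $\beta\in C_c^\infty(-1,1)$ equal to one near zero, and put
$$\phi=\chi(x',0)\,\beta(\lambda x_N)\,(\phi_0+x_N\phi_1),$$
$$\theta=\partial_N^2\phi\;\mathbf e_1\otimes\mathbf e_1-2\,\partial_1\partial_N\phi\;\mathbf e_1\odot\mathbf e_N+\partial_1^2\phi\;\mathbf e_N\otimes\mathbf e_N.$$
For large $\lambda$, the field $\theta$ is a self-stress. It is uniformly bounded and supported in a set of measure $O(\lambda^{-1})$. Fix $\lambda$ with $\|\theta\|\le\delta/2$.

On $S$ we have $\theta\mathbf e_N=-\partial_1\phi_1\,\mathbf e_1+\partial_1^2\phi_0\,\mathbf e_N$, so $\hat\tau=\tilde\tau+\theta$ satisfies (ii). For fixed $\lambda$ the fields $\theta$ are bounded in $C^1$, so (i) persists. ∎

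### 3.3. A sliding layer

A *traction functional* on a rectangle $S$ with unit normal $n$ is an element of $X'$ of the form
$$\ell(\tau)=\int_S\varphi\cdot\tau n,\qquad\varphi\in C_c^\infty(S;\mathbb R^N),$$
understood through the normal trace. To realize $\ell^2$ we give a thin layer one soft mode. In this mode the layer opens by $\varphi$, while its middle plane slides a long way in the direction $\nu$.

**Proposition 3.5.** *The square of a traction functional is realizable.*

*Proof.* Let $\mathcal K$ and $\delta$ be given. By transitivity and the Lipschitz continuity of $\ell^2$ on bounded sets, we may assume that the fields in $\mathcal K$ already satisfy (i) and (ii) of Lemma 3.4. Their tractions $t=\tau\mathbf e_N|_S$ then form a relatively compact subset of $L^2(S)$.

*Step 1: the layer.* The function $\varphi\cdot t-\ell(\tau)/|S|$ has mean zero on $S$. Divergences of fields in $C_c^\infty(S;\mathbb R^{N-1})$ are dense among such functions, and every such field is the first row of a symmetric matrix field. By compactness, these functions can therefore be approximated to any accuracy in $L^2(S)$ by $(\operatorname{div}'M)_1$, with $M=M_\tau$ ranging over a finite subset of $C_c^\infty(S;\mathbb S^{N-1})$. Here $\operatorname{div}'$ acts on $x'$.

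Let $\psi(\zeta)=\min(\zeta,1-\zeta)$, so that $(\psi')^2=1$. Choose the $M$ first, and then $\Psi\in C_c^\infty(0,1)$ close to $\psi$ in $H^1(0,1)$. We can thus arrange that
$$|S|\int_S\int_0^1\big(\varphi\cdot t-\psi'\Psi'\,(\operatorname{div}'M)_1\big)^2\,d\zeta\,dx'\le\ell(\tau)^2+\delta/2\qquad\forall\tau\in\mathcal K.\tag{3.3}$$
Take $\omega\in C_c^\infty(S)$ equal to one near the supports of all the $M$, and set $v=\omega\nu$.

For small $\mu,\eta>0$ let $D=S\times(0,\eta)$ and $\zeta=x_N/\eta$. Define on $D$
$$w=(\zeta-1)\varphi+\mu^{-1}\eta^{-1/2}\psi(\zeta)\,v,\qquad B=|D|\;e(w)\otimes e(w),$$
$$\theta=\mu\eta^{-1/2}\begin{pmatrix}\Psi''(\zeta)M&-\eta\Psi'(\zeta)\operatorname{div}'M\\-\eta\Psi'(\zeta)(\operatorname{div}'M)^\top&\eta^2\Psi(\zeta)\operatorname{div}'\operatorname{div}'M\end{pmatrix},$$
and extend $B$ and $\theta$ by zero. Then $B$ is bounded and $q_B(\tau)=|D|\int_D\langle\tau,e(w)\rangle^2$. Direct differentiation shows that $\theta$ is a self-stress, and $\|\theta\|\le C\mu$ with $C$ independent of $\eta$. Fix $\mu$ with $C\mu\le\delta$. We verify (a) and (b) for small $\eta$.

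*Step 2: condition* (a). The Lipschitz field $w$ equals $-\varphi$ on the bottom of $D$ and vanishes on the rest of $\partial D$. Green's formula gives
$$\ell(\tau)=\int_D\langle\tau,e(w)\rangle+\int_D\operatorname{div}\tau\cdot w\qquad\forall\tau\in X.$$
Since $\|w\|_{L^2(D)}\le C(1+\mu^{-1})$, the Cauchy–Schwarz inequality yields
$$|\ell(\tau)|\le q_B(\tau)^{1/2}+C(1+\mu^{-1})\|\operatorname{div}\tau\|_{L^2(D)}.$$
By tameness, the last term tends to zero uniformly on $\mathcal K+\Sigma_0$ as $\eta\to0$. This proves (3.2).

*Step 3: condition* (b). For any symmetric field $\tau$,
$$\langle\tau,e(w)\rangle=\frac{\varphi\cdot\tau\mathbf e_N}{\eta}+(\zeta-1)\langle\tau,e(\varphi)\rangle+\frac{\psi'\,v\cdot\tau\mathbf e_N}{\mu\eta^{3/2}}+\frac{\psi\,\langle\tau,e(v)\rangle}{\mu\eta^{1/2}}.\tag{3.4}$$
For $\tau\in\mathcal K$ we have $v\cdot t=0$ and $\|\tau\mathbf e_N-t\|_{L^2(D)}\le\eta\|\nabla\tau\|_{L^2(D)}$. Therefore
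$$\eta^{1/2}\big\|\langle\tau,e(w)\rangle-\eta^{-1}\varphi\cdot t\big\|_{L^2(D)}\le C(1+\mu^{-1})\|\tau\|_{H^1(D)}.\tag{3.5}$$
The right side tends to zero uniformly on $\mathcal K$, by square equi-integrability.

On the support of $\theta$ we have $v=\nu$ and $e(v)=-\lambda\sin(\lambda x_1)\,\mathbf e_1\odot\mathbf e_N$. Moreover,
$$\theta\mathbf e_N=-\mu\eta^{1/2}\Psi'\,(\operatorname{div}'M,0)+O(\eta^{3/2}),$$
so $\langle\theta,e(v)\rangle=O(\eta^{1/2})$. Substituting $\theta$ in (3.4) gives, uniformly on $D$,
$$\langle\theta,e(w)\rangle=-\eta^{-1}\psi'\Psi'\,(\operatorname{div}'M)_1+O(\eta^{-1/2}).\tag{3.6}$$
By (3.5) and (3.6), $q_B(\tau+\theta)$ converges to the left side of (3.3) as $\eta\to0$, uniformly on $\mathcal K$. Only finitely many $\theta$ occur, so the fields $\tau'=\tau+\theta$ form a tame set. Finally, $|\{B\ne0\}|\le\eta|S|\to0$. ∎

### 3.4. Coupling the layers

We now join layers through small balls that behave like a fluid. The pressure in such a ball can be read from any plane through its center.

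**Proposition 3.6.** *The form $\ell^2$ is realizable for every $\ell\in X'$.*

*Proof.* If all traction functionals vanish at $\tau\in X$, then slicing test functions by parallel planes gives $\tau n=0$ for every $n$, so $\tau=0$. Their span is therefore dense in $X'$. By Lemma 3.2(iii), we may assume that $\ell=\ell_1+\dots+\ell_K$, with $\ell_k$ a traction functional on a rectangle $S_k$.

Since $\Omega$ is connected, we can insert zero functionals on thin rectangles along polygonal paths. We may thus assume that there are distinct points $a_k\in S_k\cap S_{k+1}$, $1\le k<K$.

Let $O_k$ be the ball of small radius $r$ about $a_k$. Choose $\phi\in C_c^\infty(\mathbb R^N)$ equal to $|x|^2/(2N-2)$ on the unit ball. The field $\Theta=(\Delta\phi)I-\nabla^2\phi$ is divergence-free and equals $I$ on that ball. Put
$$\Theta_k(x)=r^{-N/2}\Theta\big((x-a_k)/r\big).$$
For small $r$ these are self-stresses with disjoint supports. Their norms do not depend on $r$, and they tend weakly to zero in $X$ as $r\to0$.

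Fix a smooth radial function $\beta$ with compact support in the unit ball of $\mathbb R^{N-1}$ and integral one. Let $\alpha_k$ and $\alpha_k'$ be the traction functionals on $S_k$ and $S_{k+1}$, respectively, with $\varphi=r^{1-N/2}\beta((x-a_k)/r)\,n$. Then $\alpha_k(\Theta_j)=\alpha_k'(\Theta_j)=\delta_{jk}$. With $C$ independent of $r$, we have
$$|\alpha_k(\tau)|+|\alpha_k'(\tau)|\le C\big(\|\tau\|_{L^2(O_k)}+r\|\operatorname{div}\tau\|_{L^2}\big),\tag{3.7}$$
$$|\alpha_k(\tau)-\alpha_k'(\tau)|\le C\big(\|\operatorname{dev}\tau\|_{L^2(O_k)}+r\|\operatorname{div}\tau\|_{L^2}\big).\tag{3.8}$$
By scaling it suffices to check these on the unit ball. There (3.7) is the normal trace inequality. For (3.8), write $\tau=\pi I+\operatorname{dev}\tau$, and let $\bar\pi$ be the mean of $\pi$. Duality with Bogovskii's operator gives
$$\|\pi-\bar\pi\|_{L^2}\le C\|\nabla\pi\|_{H^{-1}}\le C\big(\|\operatorname{dev}\tau\|_{L^2}+\|\operatorname{div}\tau\|_{L^2}\big).$$
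Now apply (3.7) to $\tau-\bar\pi I$, noting that $\alpha_k-\alpha_k'$ vanishes at $I$.

Set $\alpha_0'=\alpha_K=0$, and for $\mu,T>0$ define
$$\tilde\ell_k=\ell_k+\mu^{-1}(\alpha'_{k-1}-\alpha_k),\qquad\tilde q(\tau)=K\sum_{k=1}^K\tilde\ell_k(\tau)^2+T^2\sum_{k<K}\int_{O_k}|\operatorname{dev}\tau|^2.$$
Each $\tilde\ell_k$ is a traction functional on $S_k$. The first part of $\tilde q$ is therefore realizable, by Proposition 3.5 and Lemma 3.2(ii). The second is a form $q_B$ with $|\{B\ne0\}|=O(r^N)$. By Lemma 3.2(i), it remains to show that $\tilde q$ is a $(\mathcal K,\delta)$-substitute for $\ell^2$ for suitable $\mu,T,r$.

For $\tau\in\mathcal K$ put
$$p_k=\sum_{j\le k}\ell_j(\tau)-\frac kK\ell(\tau),\qquad\tau'=\tau+\mu\sum_{k=1}^{K-1}p_k\Theta_k.$$
Then $p_0=p_K=0$, and the $\tau'$ form a tame set. Also $\|\tau'-\tau\|\le C\mu$ with $C$ independent of $r$. Fix $\mu$ with $C\mu\le\delta$.

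Summing the $\tilde\ell_k$ and using (3.8), we get
$$|\ell(\tau)|\le\Big(1+\frac C{\mu T}\Big)\tilde q(\tau)^{1/2}+\frac{Cr}\mu\|\operatorname{div}\tau\|_{L^2}\qquad\forall\tau\in X.$$
Fix $T$ large. Then (3.2), and hence (a), holds for all small $r$.

Finally let $r\to0$. By (3.7) and the weak convergence of the $\Theta_k$,
$$\tilde\ell_k(\tau')=\ell_k(\tau)+p_{k-1}-p_k+o(1)=\ell(\tau)/K+o(1)$$
uniformly on $\mathcal K$. On $O_k$ we have $\operatorname{dev}\tau'=\operatorname{dev}\tau$, whose $L^2(O_k)$ norm tends uniformly to zero. Thus $\tilde q(\tau')\to\ell(\tau)^2$ uniformly, which proves (b). ∎

### 3.5. Proof of Theorem 2.2

*Step 1: a strict inequality.* Take $(\bar E,\bar u,\bar\sigma)\in\mathcal A^0$ with $\bar E$ a small positive multiple of the identity. The matrix $G(\bar u)$ is positive definite because the loads are independent. For $0<t<1$ consider
$$(1-t)(E,u,\sigma)+t(\bar E,2\bar u,\bar\sigma).$$
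By convexity, this triple satisfies (2.3) even after $tG(\bar u)$ is subtracted from its compliance matrix. It tends to $(E,u,\sigma)$ as $t\to0$. We may therefore assume that $E$ is uniformly positive definite and that
$$P=G(u)-\Big(\int_\Omega\langle E^{-1}\sigma_i,\sigma_j\rangle\Big)_{ij}$$
is symmetric positive definite.

*Step 2: a nonlocal material.* For $\tau\in H$ define
$$\ell_i(\tau)=\int_\Omega\langle e(u_i)-E^{-1}\sigma_i,\tau\rangle,\qquad q=\sum_{i,j}(P^{-1})_{ij}\,\ell_i\ell_j,\qquad W=q_{E^{-1}}+q.$$
The form $q$ is a sum of $L$ squares, so it is realizable by Proposition 3.6 and Lemma 3.2(ii). Moreover, $W^{1/2}$ is an equivalent norm on $H$. Since $\ell_j(\sigma_i)=P_{ij}$, the bilinear form of $W$ satisfies
$$W(\sigma_i,\tau)=\int_\Omega\langle e(u_i),\tau\rangle\qquad\forall\tau\in H.\tag{3.9}$$

For $f\in\mathcal V'$, let $\tau_f$ minimize $W$ over $\Sigma(f)$, and put $c(f)=W(\tau_f)$. The map $f\mapsto\tau_f$ is linear and bounded, and $\tau_f$ is characterized in $\Sigma(f)$ by being $W$-orthogonal to $\Sigma_0$. Hence (3.9) gives
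$$\tau_{f_i}=\sigma_i,\qquad4f(u_i)=c(f_i+f)-c(f_i-f).\tag{3.10}$$

*Step 3: a local material.* Let $\mathcal F$ consist of the $d_k$ and of all loads (2.1) with $\|b\|_{L^{p'}}\le1$ and $\|t\|_{L^2}\le1$, where $p'$ is the conjugate exponent. Put
$$\mathcal F_1=\{f_i\pm f:f\in\mathcal F,\ 1\le i\le L\},\qquad\mathcal K=\{\tau_f:f\in\mathcal F_1\}.$$
The embedding of $\mathcal V$ in $L^2(\Omega)$ and its trace map to $L^2(\partial\Omega)$ are compact. Thus $\mathcal F_1$ is relatively compact in $\mathcal V'$. The body forces in $\mathcal F_1$ are square equi-integrable because $p'>2$. Hence $\mathcal K$ is tame.

For $0<\delta<1$, take a $(\mathcal K,\delta)$-substitute $q_B$ for $q$ with $|\{B\ne0\}|\le\delta$, and set
$$\tilde E=(E^{-1}+B)^{-1}.$$
Then $\varepsilon I\preceq\tilde E\preceq E$ for some $\varepsilon>0$. Consequently $\tilde E\in\mathcal E^\varepsilon$ and $\|\tilde E-E\|_{L^1}\le C\delta$.

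Let $\tilde\tau_f$ and $\tilde c(f)$ be the stress and the compliance of $\tilde E$ under the load $f$. By the complementary energy principle, $\tilde\tau_f$ minimizes $q_{E^{-1}}+q_B$ over $\Sigma(f)$, and the minimum is $\tilde c(f)$.

In the rest of the proof, $C$ is independent of $\delta$ and of $f\in\mathcal F_1$. Condition (b) gives $\tilde c(f)\le c(f)+C\delta$. In particular $\|\tilde\tau_f\|^2\le\bar\rho\,\tilde c(f)\le C$. Condition (a) now gives
$$\tilde c(f)\ge W(\tilde\tau_f)-C\delta=c(f)+W(\tilde\tau_f-\tau_f)-C\delta.$$
Therefore
$$|\tilde c(f)-c(f)|+\|\tilde\tau_f-\tau_f\|^2\le C\delta\qquad\forall f\in\mathcal F_1.\tag{3.11}$$

Let $(\tilde E,\tilde u,\tilde\sigma)\in\mathcal A^\varepsilon$ be the triple determined by $\tilde E$. Since $0\in\mathcal F$, (3.10) and (3.11) give $\|\tilde\sigma_i-\sigma_i\|^2\le C\delta$. The polarization identity in (3.10) also holds for $\tilde u_i$ and $\tilde c$. Hence $|f(\tilde u_i-u_i)|\le C\delta$ for all $f\in\mathcal F$. Taking suprema gives $|||\tilde u_i-u_i|||\le C\delta$. Letting $\delta\to0$ proves the theorem. ∎

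## 4. Discretization and convergence analysis

We use the discretization of [8], with the constraints imposed exactly. Let $\mathcal E^\varepsilon_\kappa\subset\mathcal E^\varepsilon$ consist of the materials that are constant on the cells of a finite partition of $\Omega$ with cell diameters at most $\kappa$. Let $\mathcal V_h\subset\mathcal V$ be finite-dimensional spaces with $\operatorname{dist}(v,\mathcal V_h)\to0$ as $h\to0$, for every $v\in\mathcal V$.

Problem $(\mathcal P^\varepsilon_{\kappa h})$ is to minimize $J(E,\Lambda u,\sigma)$ subject to $g_k(E,\Lambda u,\sigma)\le0$ and
$$E\in\mathcal E^\varepsilon_\kappa,\quad u\in\mathcal V_h^L,\quad\sigma_i=Ee(u_i),\quad\int_\Omega\langle\sigma_i,e(v)\rangle=f_i(v)\quad\forall v\in\mathcal V_h.$$
The next result allows, in particular, one mesh for both design and state.

**Theorem 4.1.** *In the setting of Section 2.3, assume* (A1)–(A3). *Let $\varepsilon_n,\kappa_n,h_n$ be any positive sequences tending to zero. For large $n$, problem $(\mathcal P^{\varepsilon_n}_{\kappa_nh_n})$ has a solution, and the optimal values converge to $\min(\mathcal P^*)$. Every sequence of solutions has a subsequence converging weakly in $\mathcal Z$, and every such limit solves $(\mathcal P^*)$.*

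*Proof.* Given $\delta>0$, use (2.5) to choose a strictly feasible $(E,u,\sigma)\in\mathcal A^\varepsilon$, $\varepsilon>0$, with cost at most $\min(\mathcal P^*)+\delta$. The cell averages $E_n$ of $E$ converge to $E$ in $L^1$. For large $n$ they belong to $\mathcal E^\varepsilon_{\kappa_n}\subset\mathcal E^{\varepsilon_n}_{\kappa_n}$. Their Galerkin states satisfy
$$\varepsilon\|e(u_i^n-v)\|\le\|Ee(u_i)-E_ne(v)\|\qquad\forall v\in\mathcal V_{h_n}.$$
Thus $u^n\to u$ and $\sigma^n\to\sigma$ strongly, and these discrete triples are feasible for large $n$. Discrete solutions then exist by finite-dimensional compactness. As $\delta$ is arbitrary, the upper limit of the optimal values is at most $\min(\mathcal P^*)$.

Every discrete triple satisfies (2.3), by the proof of Lemma 2.1. Hence (A3) and Lemma 2.1 bound the discrete solutions in $\mathcal Z$. A weak subsequential limit satisfies (2.3) and the constraints. It satisfies (2.2) by the approximation property of $\mathcal V_h$. Lower semicontinuity of $J$ completes the proof. ∎

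## 5. Examples

*Example 1: displacement constraints that cost nothing.* Consider a problem satisfying (A1) and (A2) whose functionals depend on $u$ only through $G(u)$. Let $f_1,\dots,f_L,d_1,\dots,d_m$ be linearly independent. Add the requirement that each $d_k(u_i)$ lie in a prescribed closed interval of positive length.

Take $\Lambda=(f_1,\dots,f_L,d_1,\dots,d_m)$ and $Y=\mathbb R^{L+m}$. The new components of $y$ do not occur in (2.2) or (2.3). By Theorem 2.3, the added constraints leave $\inf(\mathcal P^0)$ unchanged. Any increase in the optimal cost that they cause for $\varepsilon>0$ disappears as $\varepsilon\to0$.

*Example 2: no unrelaxed solution.* Let $\Omega=(0,1)^N$ be clamped on the face $x_1=0$, and let $\bar\rho=\bar v=1$ and $L=1$. Set
$$f(v)=\int_{\{x_1=1\}}v\cdot\mathbf e_1,\qquad d(v)=\int_{\{x_1=1,\ x_2>1/2\}}v\cdot\mathbf e_1.$$
Minimize the compliance $f(u)$ subject to $|d(u)+1|\le1/2$. As in [8, Example 1], part of the loaded boundary must move against the load. The triple
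$$E^*A=A_{11}\,\mathbf e_1\otimes\mathbf e_1,\qquad u^*=x_1(7-12x_2)\,\mathbf e_1,\qquad\sigma^*=\mathbf e_1\otimes\mathbf e_1$$
belongs to $\mathcal A^*$, with $f(u^*)=1$ and $d(u^*)=-1$. Assumptions (A1)–(A3) hold with $\Lambda=(f,d)$. Hence $\inf(\mathcal P^0)\le1$.

On $\mathcal A^0$ we have $0\preceq E\preceq I$, so $\langle\sigma,e(u)\rangle\ge|\sigma|^2$ almost everywhere. Testing equilibrium with $x_1\mathbf e_1$ gives $\int\sigma_{11}=1$. Thus
$$f(u)=\int_\Omega\langle\sigma,e(u)\rangle\ge\|\sigma\|^2\ge1.$$
Equality forces $\sigma=\sigma^*$ and $e_{11}(u)=1$, so that $d(u)=1/2$, which is infeasible. The infimum of $(\mathcal P^0)$ is therefore $1$ and is not attained. In particular, the existence theorem of [8] does not extend to $\varepsilon=0$ without relaxation or a further hypothesis. By Theorem 2.4, every minimizing sequence here has unbounded strains.

*Example 3: the exponent is sharp.* Keep the data of Example 2. Suppose that $(E_n,u^n,\sigma^n)\in\mathcal A^0$, with $\sigma^n\to\sigma^*$ strongly in $H$ and $u^n\rightharpoonup u^*$ weakly in $L^2(\Omega)$. The passage to the limit in (2.6) is still valid. It gives
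$$7-12x_2=\langle\sigma^*,e(u^*)\rangle\ge0\quad\text{a.e. in }\Omega,$$
which is false. Hence Theorem 2.2 fails for $p=2$, even with weak convergence of the displacements. So does (2.4): the cost $\|u-u^*\|_{L^2(\Omega)}^2+\|\sigma-\sigma^*\|^2$ vanishes at a point of $\mathcal A^*$ but has a positive infimum over $\mathcal A^0$. We leave open the exact relaxation in this borderline case.
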